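# ON THE CONVERGENCE OF THE LARGEST FREQUENCY TO THE LARGEST PROBABILITY AND THE POSSIBILITY OF LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a class of events, or a closed class of $[0,1]$-valued functions, on a finite set $X$, and let $N\ge3$ bound either $|X|$ or $|S|$. If a nearly best member of $S$ can be found from a sample under every distribution, then the largest frequency is close to the largest probability. We prove a converse that assumes no uniform convergence. Suppose that, under every distribution, the largest frequency in $m$ trials has bias at most $\varepsilon\le 1/2$. Then for each $\eta>0$ a randomized rule attains expected regret at most $C\varepsilon$ from $(m/\varepsilon)^C(\ln N)^\eta$ trials, where $C$ depends only on $\eta$. We deduce a nearly polynomial bound on a growth function for optimization, and a bound for stochastic convex optimization in an arbitrary finite-dimensional norm. For real-valued classes and fixed $C$, a positive power of $\ln N$ is unavoidable.

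§ 1. **Introduction.** By the theorem of Vapnik and Chervonenkis [1], the frequencies $\nu_A$ converge to the probabilities $P_A$ uniformly over any class of events with a polynomial growth function. They wanted this for the construction of learning algorithms. There one must select, from a sample, an event of nearly the largest probability, such as the event that a given classifier is correct. With bounded functions in place of events, this is the general problem of risk minimization. Uniform convergence suffices for solving it, but is not necessary: some problems are learnable although minimizing the empirical risk fails [2]. This raises the question of which property of the class takes its place.

For particular losses the answer is a combinatorial dimension [3–6]. For an arbitrary loss, learnability is equivalent to the existence of a suitable stable rule [2] or of an approximate compression scheme [7]. Each of these conditions asks for an algorithm. Characterizations by a dimension of finite character are impossible in general [8, 9].

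In this note the supremum is taken before the difference. In place of $\sup_A|\nu_A-P_A|$ we study

$$\sup_A\nu_A-\sup_AP_A .$$

This quantity refers to no algorithm, and its smallness is known to be necessary for learning [2]. On its face it only says how good the best event is, and gives no way of finding that event. We show that for finite problems it is also sufficient. The price is a constant factor in accuracy, a polynomial in the sample length, and an arbitrarily small power of $\ln N$. The classical bound for a finite class costs the first power of $\ln|S|$. We then show that the last factor cannot be omitted.

An equivalence of this kind, between refuting and learning, is known for binary classification [10]. We know of none for general losses. Our rules come from the minimax theorem, and no computational efficiency is claimed.

§ 2. **Statement of the problem.** Let $S$ be a nonempty class of functions $f:X\to[0,1]$. An event is identified with its indicator, and the loss of $f$ is $1-f$. Except in § 7, distributions have finite support. Write $Pf$ for the mean of $f$ under $P$, and put

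$$b(P)=\sup_{f\in S}Pf .$$

The function $b$ is convex and is 1-Lipschitz in total variation. Let $\nu^l$ be the empirical distribution of $l$ independent trials from $P$. The bias of the largest frequency is

$$\omega(l)=\sup_P\big(E\,b(\nu^l)-b(P)\big).$$

By Jensen's inequality, $E\,b(\nu^l)\ge b(P)$.

A *rule* assigns to each sample an element $\hat f$ of the convex hull $\operatorname{conv}S$, that is, a random choice from $S$. The least attainable regret is

$$R(l)=\inf_{\hat f}\sup_P\big(b(P)-E\,P\hat f\big).$$

The necessity result of [2] can be written as

$$\omega(m)\le R(l)+l/m. \tag{1}$$

To see this, apply a rule to $l$ points drawn independently from $\nu^m$. Then $E\,\nu^m\hat f$ is at least $E\,b(\nu^m)$ minus the worst regret of the rule. It is at most $b(P)+l/m$, because the points that were not drawn are independent of $\hat f$.

Our task is to reverse (1). We call the problem *finite* if $X$ is finite and $S$ is closed in $[0,1]^X$. In that case the supremum defining $b$ and the infimum defining $R$ are attained.

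§ 3. **Further definitions.** The *index* $\Delta_\varepsilon(x_1,\dots,x_r)$ is the least size of a set $F\subset\operatorname{conv}S$ such that

$$\max_{f\in F}Pf\ge b(P)-\varepsilon$$

for every distribution $P$ on $x_1,\dots,x_r$. Its maximum over all choices of $r$ points is the *growth function* $\Delta_\varepsilon(r)$.

**Example 1.** For a class of events, one event for each induced subsample suffices. So $\Delta_0(r)$ is at most the growth function of [1].

**Example 2.** The open subsets of $[0,1]$ have growth function $2^r$ in the sense of [1]. Since the whole segment is among them, $\Delta_0=1$ and $\omega=R=0$.

**Example 3.** Let $S$ consist of the $r$-point subsets of a $2r$-point set. The uniform distribution shows that $\omega(l)\ge1/2$ for $l\le r$.

Now let the problem be finite. An *ensemble* is a random variable $\theta$ with finitely many values, together with distributions $P_\theta$. Its sample $x_1,x_2,\dots$ is independent with law $P_\theta$, given $\theta$. Its *value* and its *information* are

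$$v=E\,b(P_\theta),\qquad \kappa=I(\theta;x_1),$$

where $I$ denotes mutual information in natural units.

The Bayes rule selects a best $f\in S$ for the conditional law of the next point. Its regret is $v-E\,P_\theta\hat f$. Let $R(l,\Lambda)$ be the supremum of this regret, for $l$ trials, over ensembles with $\kappa\le\Lambda$. The rules form a compact convex set, on which the regret is affine. The minimax theorem therefore gives $R(l)=R(l,\infty)$.

We use the chain rule, the data processing inequality, and the following standard facts.

* $I(\theta;x_1,\dots,x_n)\le n\kappa$.
* If the $\xi_i$ are independent, then $\sum_iI(\xi_i;V)\le I(\xi_1,\dots,\xi_n;V)$.
* Pinsker's inequality: $|Pf-Qf|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for $0\le f\le1$.
* Hoeffding's bound [11]: the expected maximum of $M$ centered averages of $l$ variables in $[0,1]$ is at most $\sqrt{\ln M/(2l)}$. The variables in each average may be independent or sampled without replacement.

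§ 4. **The order of the growth function.** The dichotomy of [1] has the following counterpart. Here $X$ and $S$ are arbitrary.

**Theorem 1.** *If $\omega(l)$ does not tend to zero, then neither does $R(l)$. If $\omega(l)\to0$, then for every $\varepsilon>0$*

$$\ln\Delta_\varepsilon(r)\le(\ln r)^{1+o(1)}\qquad(r\to\infty).$$

For classes with uniform convergence, bounds of order $\ln^2r$ and $\ln^{1+\eta}r$ on the logarithm of the covering numbers go back to [3] and [12]. Under the present hypothesis the covering numbers may be exponential, as in Example 2.

The first assertion follows from (1). For the second, note that a rule with regret at most $\varepsilon$ does at least that well on some sample from $P$. On $r$ points there are at most $r^l$ samples. Thus, for a finite problem,

$$R(l)\le\varepsilon\quad\Longrightarrow\quad\Delta_\varepsilon(r)\le r^l\ \text{ for all } r. \tag{2}$$

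Fix $k\ge2$, and choose $m$ with $\omega(m)\le\varepsilon/(6k^{2k})$. Restrict $S$ to any $r\ge3$ points and take the closure; this does not increase $\omega$. Theorem 2 below gives regret at most $\varepsilon/2$ with $l=O((\ln r)^{2/k})$, uniformly in the points. Apply (2), and approximate the resulting functions within $\varepsilon/2$ by restrictions of members of $\operatorname{conv}S$. We obtain $\ln\Delta_\varepsilon(r)=O((\ln r)^{1+2/k})$, and $k$ is arbitrary.

§ 5. **Sufficient conditions for learning.** The main result is the following.

**Theorem 2.** *Let the problem be finite, and let $N\ge3$ satisfy $N\ge\min(|X|,|S|)$. Suppose that $\omega(m)\le\varepsilon$, where $0<\varepsilon\le1$, and put $t=\lceil m/\varepsilon\rceil$. Then for every integer $k\ge2$*

$$R(l)\le3k^{2k}\varepsilon\qquad\text{whenever}\qquad l\ge(72k^2t^5)^k(\ln N)^{2/k}.$$

The proof has two parts. We first construct a good decision with the help of a limited amount of information about future trials. We then remove that information, using the Bayes rules of ensembles with smaller information. Together these steps give an induction on $\kappa$.

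The first part uses conditionally independent copies, a device familiar from information inequalities [13]. The second uses the conditioning argument of [14], and the bounding of bias by mutual information as in [15]. The hypotheses of Theorem 2 are in force in the next three lemmas.

**Lemma 1.** *If $y_1,\dots,y_t$ are independent with laws $Q_1,\dots,Q_t$, then*

$$E\,b\Big(\frac1t\sum_i\delta_{y_i}\Big)\le\frac1t\sum_ib(Q_i)+2\varepsilon .$$

*Proof.* Draw indices $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,t\}$. By Jensen's inequality, the left side is at most $E\,b(m^{-1}\sum_j\delta_{y_{i_j}})$.

Whenever an index $i_j$ has occurred before, replace its point by a fresh point from $Q_{i_j}$. On average at most $m^2/(2t)$ points are replaced, so the expectation changes by at most $m/(2t)\le\varepsilon$. The new points are independent with law $\bar Q=t^{-1}\sum_iQ_i$. Hence the left side is at most $b(\bar Q)+2\varepsilon$, and convexity of $b$ finishes the proof. ∎

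Fix an ensemble. A *hint for the window* $(a,c]$ is a random element $f$ of $S$ that takes finitely many values and is defined jointly with the sample. The law of $(f,x_1,\dots,x_c)$ must be invariant under permutations of $x_{a+1},\dots,x_c$. The *gain* and the *cost* of the hint are

$$E\,f(x_c)\qquad\text{and}\qquad I(f;x_{a+1},\dots,x_c\mid x_1,\dots,x_a).$$

A hint may depend on the points on which it is tested. What matters in the next lemma is that the cost does not grow with the length of the window.

**Lemma 2.** *Let $L\ge mt$. An ensemble with value $v$ and information $\kappa$ has a hint for one of the windows $((i-1)L,iL]$, $1\le i\le t$, with gain at least $v-3\varepsilon$ and cost at most $3mt\kappa$.*

*Proof.* Let $B_i$ be the block of the sample in the $i$th window. We construct rows $Y_i=(y_{i1},\dots,y_{im})$ of auxiliary points, in the order $i=t,t-1,\dots,1$. Let

$$U_i=\text{the conditional law of }x_{iL}\text{ given }(B_{<i},Y_{>i}).$$

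Draw the points of $Y_i$ independently from $U_i$, using fresh randomness.

*Symmetry.* The law of $(\theta,B_{\le i},Y_{>i})$ is invariant under permutations inside each of $B_1,\dots,B_i$. This is clear for $i=t$. If it holds for $i$, then $U_i$ is a symmetric function of each earlier block, and so it holds for $i-1$.

Let $f_i$ be a best member of $S$ for $U_i$, chosen as a function of $U_i$. By the symmetry, $f_i$ is a hint for the $i$th window. Its gain is $E\,b(U_i)$.

*Gain.* Fix columns $a_1,\dots,a_t$. We claim that

$$(B_{<i},y_{ia_i},\dots,y_{ta_t})\ \overset{d}{=}\ (B_{<i},x_{iL},\dots,x_{tL}).$$

By construction, $(B_{<i},y_{ia_i},Y_{>i})$ has the law of $(B_{<i},x_{iL},Y_{>i})$. This proves the claim for $i=t$, and reduces the claim for $i$ to that for $i+1$.

Taking $i=1$, we see that each transversal $y_{1a_1},\dots,y_{ta_t}$ has the law of $t$ trials from the ensemble. In particular,

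$$E\,b\Big(\frac1t\sum_i\delta_{y_{ia_i}}\Big)\ge v .$$

Now choose the columns independently and uniformly. Given the array, the chosen points are independent, and the $i$th has the empirical distribution $Q_i$ of the row $Y_i$. Lemma 1 gives $v\le t^{-1}\sum_iE\,b(Q_i)+2\varepsilon$. Each row is a sample of length $m$ from $U_i$, so $E\,b(Q_i)\le E\,b(U_i)+\varepsilon$. Hence $E\,b(U_i)\ge v-3\varepsilon$ for some $i$.

*Cost.* Let $\sigma$ be the law of $x_1$, and put

$$J_i=E\,\mathrm{KL}(U_i\|\sigma)=I(x_{iL};B_{<i},Y_{>i}),\qquad \Gamma_i=m\sum_{j>i}J_j .$$

By the chain rule, $\Gamma_i$ is the expected divergence of the conditional law of $Y_{>i}$, given $\theta$ and all the blocks, from a product of copies of $\sigma$. Therefore

$$I(Y_{>i};\theta,B_1,\dots,B_t)\le\Gamma_i. \tag{3}$$

Given $\theta$, the points of $B_i$ are independent of one another and of $B_{<i}$. They also play symmetric roles. Consequently

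$$J_i\le\kappa+I(x_{iL};B_{<i},Y_{>i}\mid\theta)\le\kappa+\frac1L\,I(B_i;Y_{>i}\mid\theta,B_{<i})\le\kappa+\frac{\Gamma_i}{L}.$$

Thus $\Gamma_t=0$ and $\Gamma_{i-1}\le(1+1/t)\Gamma_i+m\kappa$, which gives $\Gamma_i\le e\,mt\kappa$ for every $i$. Since $f_i$ is a function of $(B_{<i},Y_{>i})$, its cost is at most $\Gamma_i$ by (3). ∎

**Lemma 3.** *Suppose that $R(n,\Lambda)\le\gamma$. Let $s\ge2$ and $q\ge1$ be integers with $0<\Lambda\le\varepsilon s^q$, and put $T=sn$. Let an ensemble, of any information, have a hint for a window $(a,c]$ with*

$$c-a\ge(q+1)T,\qquad\text{gain}\ge g,\qquad\text{cost}\le\varepsilon\Lambda T .$$

*Then some rule using at most $c$ trials has $E\,P_\theta\hat f\ge g-q\gamma-3\varepsilon$.*

*Proof.* Starting from the given hint $f_0$, we construct hints $f_j$ for $0\le j\le q$. The hint $f_j$ will have a window $(a_j,c]$ with $a_j\le a+jT$, and cost at most $\varepsilon\Lambda Ts^{-j}$.

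Suppose that $f_j$ is constructed. Apply the chain rule to the first $T$ points of its window. There is an $a'\in[a_j,a_j+T)$ such that, with $Z=(x_1,\dots,x_{a'})$,

$$I(f_j;x_c\mid Z)=I(f_j;x_{a'+1}\mid Z)\le\varepsilon\Lambda s^{-j}. \tag{4}$$

Let $Q$ be the conditional law of $x_c$ given $(f_j,Z)$. For each value of $Z$, these laws form a new ensemble, indexed by $f_j$. Denote its information by $\kappa(Z)$. The mean of $\kappa(Z)$ is the left side of (4).

Suppose that $j<q$. If $\kappa(Z)\le\Lambda$, draw $n$ fresh independent points from $Q$, and let $f_{j+1}$ be the output on these points of the Bayes rule of the new ensemble. Otherwise let $f_{j+1}$ be a fixed member of $S$.

Given $(f_j,Z)$, the element $f_{j+1}$ is independent of the original sample. It is therefore a hint for $(a',c]$, and its cost is at most

$$I(f_{j+1};f_j\mid Z)\le n\,E\kappa(Z)\le\varepsilon\Lambda Ts^{-j-1}.$$

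By the same independence and Markov's inequality, its gain is

$$E\,Qf_{j+1}\ge E\,b(Q)-\gamma-\Pr\{\kappa(Z)>\Lambda\}\ge E\,f_j(x_c)-\gamma-\varepsilon s^{-j}.$$

It follows that $f_q$ has gain at least $g-q\gamma-2\varepsilon$.

For $j=q$, the right side of (4) is at most $\varepsilon^2$. Let $\sigma_Z=E[P_\theta\mid Z]$, which is the law of $x_c$ given $Z$. Let $\hat f$ be a best member of $S$ for $\sigma_Z$. By Pinsker's inequality,

$$E\,P_\theta\hat f=E\,b(\sigma_Z)\ge E\,\sigma_Zf_q\ge E\,Qf_q-\varepsilon\ge g-q\gamma-3\varepsilon.\qquad∎$$

*Proof of Theorem 2.* Put

$$q=k^2,\qquad s=3t^2\big\lceil(\ln N)^{1/k^2}\big\rceil,\qquad \Lambda_j=\varepsilon^2s^{kj},\qquad n_j=s^k\big(t(q+1)s\big)^j .$$

Let $\gamma_0=\varepsilon$ and $\gamma_{j+1}=q\gamma_j+6\varepsilon$. We show by induction that

$$R(n_j,\Lambda_j)\le\gamma_j\qquad(0\le j\le k).$$

For $j=0$ no trials are needed, since Pinsker's inequality gives $b(EP_\theta)\ge v-\sqrt{\kappa/2}$.

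Suppose that the claim holds for some $j<k$. Take an ensemble with $\kappa\le\Lambda_{j+1}$, and note that $\Lambda_{j+1}\le\Lambda_jn_j$. Put $T=sn_j$ and $L=(q+1)T\ge mt$. Since $3mt\le\varepsilon s$, Lemma 2 gives a hint with gain at least $v-3\varepsilon$ and cost at most

$$3mt\,\Lambda_jn_j\le\varepsilon\Lambda_jT .$$

Its window has length $L$ and ends no later than $tL=n_{j+1}$. Also $\Lambda_j\le\varepsilon s^q$. Lemma 3 now bounds the regret by $q\gamma_j+6\varepsilon$, which completes the induction.

We have $\Lambda_k\ge\varepsilon^2t^2\ln N\ge\ln N$. If $|X|\le N$, then every ensemble has $\kappa\le\ln N$, and so $R(n_k)\le\gamma_k$.

If instead $|S|\le N$, take any ensemble and let $f$ be a best member of $S$ for $P_\theta$. This is a hint for every window $(0,L]$. Its gain is $v$ and its cost is at most $\ln|S|\le\Lambda_k$. Use it in place of the hint of Lemma 2 in the last step of the induction. Again $R(n_k)\le\gamma_k$.

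Finally, $q\ge4$ implies $\gamma_{j+1}+2\varepsilon\le q(\gamma_j+2\varepsilon)$, so that $\gamma_k\le3k^{2k}\varepsilon$. Moreover,

$$n_k=\big(t(q+1)\big)^ks^{2k}\le(2k^2t)^k(6t^2)^{2k}(\ln N)^{2/k}=(72k^2t^5)^k(\ln N)^{2/k}.\qquad∎$$

§ 6. **Necessary and sufficient conditions.** Consider a sequence of finite problems with $|S|\le N$, where $N\to\infty$. Call a sequence of positive integers *small* if it is at most $(\ln N)^{o(1)}$.

**Theorem 3.** *The following conditions are equivalent.*

(i) *For every $\varepsilon>0$ there is a small $l$ with $R(l)\le\varepsilon$.*

(ii) *For every $\varepsilon>0$ there is a small $n$ with $\Delta_\varepsilon(r)\le r^n$ for all $r$.*

(iii) *For every $\varepsilon>0$ there is a small $m$ with $\omega(m)\le\varepsilon$.*

*Proof.* By (2), condition (i) implies (ii).

Assume (iii). For each fixed $k$, Theorem 2 shows that the least $l$ with $R(l)\le\varepsilon$ is at most $(\ln N)^{2/k+o(1)}$. This gives (i).

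To derive (iii) from (ii), we compare a sample with a longer one, as in [1]. Let $m\le r$. Given the unordered sample of length $r$, choose a set $F$ as in the definition of the index. Then

$$b(\nu^m)\le\varepsilon+b(\nu^r)+\max_{f\in F}(\nu^mf-\nu^rf).$$

The first $m$ points are a sample without replacement from the $r$ points. Two applications of Hoeffding's bound give

$$\omega(m)\le\varepsilon+\sqrt{\frac{\ln N}{2r}}+\sqrt{\frac{\ln\Delta_\varepsilon(r)}{2m}} .$$

Take $r=\lceil\varepsilon^{-2}\ln N\rceil$ and $m=\lceil\varepsilon^{-2}n\ln r\rceil$. Then $m$ is small, $m\le r$ for large $N$, and $\omega(m)\le3\varepsilon$. ∎

At this precision, then, the condition of polynomial growth from [1] is necessary and sufficient for every bounded loss, once the index counts the decisions needed for optimization.

§ 7. **Convex losses.** Let $W$ be the unit ball of a norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Each trial is now a random convex function $\ell$ on $\mathbb R^d$ that is 1-Lipschitz in this norm and has $\ell(0)=0$. Its distribution is arbitrary. The aim is to minimize $\Phi(w)=E\,\ell(w)$ over $W$.

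Uniform convergence for *linear* losses is expressed, with independent random signs, by the condition

$$E\Big\|\frac1m\sum_{i=1}^m\pm g_i\Big\|_*\le\varepsilon\qquad\text{whenever all }\|g_i\|_*\le1. \tag{5}$$

**Theorem 4.** *For every $\eta>0$ there is a constant $C$, independent of $d$ and of the norm, with the following property. If (5) holds with $0<\varepsilon\le1/3$, then a rule using at most $(m/\varepsilon)^Cd^{\,\eta}$ trials finds $\hat w\in W$ with $E\,\Phi(\hat w)\le\min_W\Phi+C\varepsilon$.*

For an arbitrary norm, the known bound for empirical risk minimization has a term linear in $d$ [16]. Mirror descent avoids the dimension under the martingale version of (5) [17], which is a strictly stronger condition (see [18]). We know of no earlier bound with an arbitrarily small power of $d$ under (5) alone.

*Proof.* Let $W_0\subset W$ be an $\varepsilon$-net with at most $(3/\varepsilon)^d$ points. The admissible losses take values in $[-1,1]$ on $W$. Hence there is a finite set $X$ of admissible losses that approximates each of them within $\varepsilon$ on $W_0$. Replace every observed loss by its representative in $X$. Let $S$ consist of the functions $\ell\mapsto(1-\ell(w))/2$ with $w\in W_0$.

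We bound $\omega$ by the usual linearization at the optimum (compare [16, 19]). For a distribution on $X$, let $w^*$ minimize its risk $\Phi$ on $W$. There are subgradients $g_\ell$ of the losses at $w^*$, with $\|g_\ell\|_*\le1$, whose mean $g$ satisfies $\langle g,w-w^*\rangle\ge0$ on $W$. Let $\hat\Phi$ and $\hat g$ be the averages of $\ell$ and $g_\ell$ over $m$ trials. By convexity,

$$\min_W\hat\Phi\ge\hat\Phi(w^*)-2\|\hat g-g\|_* .$$

Symmetrization and (5) give $E\|\hat g-g\|_*\le2\varepsilon$. Hence $E\min_{W_0}\hat\Phi\ge\min_{W_0}\Phi-5\varepsilon$, and so $\omega(m)\le3\varepsilon$.

Apply Theorem 2 with $k=\max(2,\lceil2/\eta\rceil)$ and $\ln N=d\ln(3/\varepsilon)$. Returning to the original losses and to $W$ doubles the regret and adds at most $3\varepsilon$. ∎

§ 8. **The dependence on $N$ cannot be removed.**

**Theorem 5.** (a) *For all integers $K\ge8$ and $D\ge2$ there is a finite problem, with real-valued functions, such that*

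$$\ln|X|\le2D^{2^K},\qquad\omega(K^4)\le\frac4K,\qquad R(l)\ge\frac12\Big(1-\frac lD\Big)\ \text{ for all }l.$$

(b) *There is a real-valued class on a countable set with $\omega(l)\to0$ and $R(l)\ge1/2$ for all $l$.*

Given $C\ge1$, take $K>16C$ and $\varepsilon=4/K$ in (a), and put $N=|X|$. Then $m=K^4$ is fixed, while regret $C\varepsilon$ requires more than $D/2\ge\frac12(\frac12\ln N)^{2^{-K}}$ trials. So in Theorem 2 the exponent of $\ln N$ can tend to zero only if the factor in the accuracy tends to infinity.

The use of cosets and retractions below follows Januszkiewicz and Świątkowski [20], whose complexes without empty squares were brought into learning theory in [5]. We exclude squares only from one level to the next, which keeps $\ln|X|$ polynomial in $D$.

Let $\mathcal E_0\supset\mathcal E_1\supset\dots\supset\mathcal E_K$ be graphs on $X$, in each of which every point is adjacent to itself. Call them a *chain* if the following holds for $1\le j\le K$:

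(□) If each of $z,z'$ is adjacent in $\mathcal E_j$ to each of $w,w'$, then $z,z'$ or $w,w'$ are adjacent in $\mathcal E_{j-1}$.

The *class of the chain* consists of the functions $(j/K)\mathbf 1_A$, where $0\le j\le K$ and $A$ is a clique of $\mathcal E_j$.

**Lemma 4.** *For the class of a chain, every $P$ and every $m\ge2$,*

$$E\big(b(\nu^m)-b(P)\big)_+\le\frac3K+\frac Km+\sqrt{\frac{\ln(1+Km^K)}{2m}} .$$

*Proof.* The argument is of the kind used in testing for cliques [21]. Fix $j\ge1$. For a set $Y$ of points, let $V_Y$ be the set of their common neighbors in $\mathcal E_j$, with $V_\varnothing=X$. Put

$$T_Y=\{x\in V_Y:\ P(V_Y\setminus V_{\{x\}})\le1/K\}.$$

Let $A$ be a clique of $\mathcal E_j$ that consists of sample points. Start from $Y=\varnothing$, and add to $Y$ a point of $A\setminus T_Y$ as long as one exists. Throughout, $A\subset V_Y$, so each addition lowers $P(V_Y)$ by more than $1/K$. We therefore end with $A\subset T_Y$ and $|Y|<K$.

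Either $T_Y$ is a clique of $\mathcal E_{j-1}$, or it contains points $z,z'$ that are not adjacent in $\mathcal E_{j-1}$. In the second case, (□) shows that $T_Y\cap V_{\{z,z'\}}$ is a clique of $\mathcal E_{j-1}$. Its probability is at least $P(T_Y)-2/K$. In both cases $b(P)\ge(j/K)P(T_Y)-3/K$. Hence

$$b(\nu^m)-b(P)\le\frac3K+\max_{j,Y}\big(\nu^m(T_Y)-P(T_Y)\big)_+ .$$

There are at most $Km^K$ choices of $j$ and of the positions of $Y$ in the sample. For each choice, these positions contribute at most $K/m$, and the other trials are independent of $T_Y$. Hoeffding's bound completes the proof. ∎

We now construct a chain. Consider polynomials over $\mathbb F_2$ in noncommuting letters $e_1,\dots,e_D$, modulo the monomials of degree greater than $2^K$. Those with constant term 1 form a finite group $G$ under multiplication. Setting $e_i=0$ defines an endomorphism $\varphi_i$ of $G$. These endomorphisms are idempotent and commute with one another. Let $H_j$ be the normal subgroup of elements with no terms of degrees $1,\dots,2^j$.

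Put

$$X=\{(i,\,g\,\varphi_i(G)):\ 1\le i\le D,\ g\in G\}.$$

Two points are adjacent in $\mathcal E_j$ if the images of their cosets in $G/H_j$ intersect.

**Lemma 5.** *These graphs form a chain.*

*Proof.* The graphs are nested because the subgroups $H_j$ are. To check (□), we work in $G/H_j$, which is the same group truncated at degree $2^j$.

Let $\varphi,\varphi'$ be any two of the endomorphisms, possibly equal. Every element $g$ factors as

$$g=u\,\tilde g\,u',\qquad u=\varphi(g),\qquad u'=\varphi\varphi'(g)^{-1}\varphi'(g). \tag{6}$$

Here $\varphi$ fixes $u$, $\varphi'$ fixes $u'$, and substitution shows that $\varphi(\tilde g)=\varphi'(\tilde g)=1$. Any $\varphi_i$ that fixes $g$ fixes all three factors.

Let $z,z',w,w'$ be as in (□), and let $\varphi,\varphi',\psi,\psi'$ be their endomorphisms. Regarding the points as cosets, choose

$$g_0\in w'\cap z,\qquad g_1\in z\cap w,\qquad g_2\in w\cap z',\qquad g_3\in z'\cap w'.$$

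The elements

$$a=g_0^{-1}g_1,\qquad c=g_1^{-1}g_2,\qquad a'=g_2^{-1}g_3,\qquad c'=g_3^{-1}g_0$$

are fixed by $\varphi,\psi,\varphi',\psi'$ respectively, and $aca'c'=1$.

Factor $c=u\tilde cu'$ by (6). Replace $g_1$ by $g_1u$ and $g_2$ by $g_2u'^{-1}$. These elements lie in the same intersections as before, and $c$ becomes $\tilde c$. Treat $c'$ in the same way, using the pair $\varphi',\varphi$. We may thus assume that both $\varphi$ and $\varphi'$ send $c$ and $c'$ to 1.

Applying $\varphi$ to $aca'c'=1$ gives $a=\varphi(a')^{-1}$, so $\varphi'$ fixes $a$. Applying $\varphi'$ then gives $a'=a^{-1}$. Hence $c'^{-1}=aca^{-1}$.

Next factor $a=u\alpha u'$ by (6), using the pair $\psi',\psi$. Put $\beta=u'cu'^{-1}$ and $\beta'=u^{-1}c'^{-1}u$. Then $\psi$ fixes $\beta$, $\psi'$ fixes $\beta'$, and

$$\beta'=\alpha\beta\alpha^{-1}.$$

Applying $\psi'$ to this relation gives $\beta'=\psi'(\beta)$, so $\psi$ fixes $\beta'$. Applying $\psi$ then gives $\beta'=\beta$. We have shown that

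$$\alpha\beta=\beta\alpha,\qquad\varphi(\alpha)=\alpha,\quad\psi(\alpha)=1,\qquad\psi(\beta)=\beta,\quad\varphi(\beta)=1. \tag{7}$$

If $\alpha\in H_{j-1}$, then $g_0u\in w'$ and $g_1u'^{-1}\in w$ agree modulo $H_{j-1}$. If $\beta\in H_{j-1}$, then $g_1\in z$ and $g_2\in z'$ agree modulo $H_{j-1}$. In either case (□) holds.

Otherwise, the lowest nonzero homogeneous parts $A$ and $B$ of $\alpha-1$ and $\beta-1$ have degrees at most $2^{j-1}$. Their products survive the truncation, so (7) gives $AB=BA\ne0$. By the symmetry of (7), we may assume that $\deg A\le\deg B$. The letter annihilated by $\psi$ occurs in every monomial of $A$ and in no monomial of $B$. So it occurs among the first $\deg A$ letters of every monomial of $AB$, and of no monomial of $BA$. This is a contradiction. ∎

*Proof of Theorem 5.* (a) Take the class of this chain. We have $|X|\le D|G|$ and $\log_2|G|\le2D^{2^K}$, which give the bound on $\ln|X|$. For $m=K^4$ and $K\ge8$, the last two terms in Lemma 4 sum to at most $1/K$. This gives the bound on $\omega$.

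Let $g$ be uniform on $G$, and let $P_g$ be uniform on the $D$ points $z_i=(i,g\,\varphi_i(G))$. These points form a clique of $\mathcal E_K$, so $b(P_g)=1$.

The coefficient of $e_i$ is constant on the coset $g\,\varphi_i(G)$; call it the sign of $z_i$. Two points with the same $i$ and different signs are not adjacent in $\mathcal E_0$. Hence the values of any $f\in\operatorname{conv}S$ at these two points sum to at most 1.

Condition on the indices that occur in the sample, and let $i$ be an index that does not occur. The map $g\mapsto g(1+e_i)$ preserves the law of $g$. It fixes every $z_{i'}$ with $i'\ne i$, and so fixes the sample, but it changes the sign of $z_i$. Thus any rule has conditional mean at most $1/2$ at $z_i$. At most $l$ indices occur, so $E\,P_g\hat f\le\frac12+\frac l{2D}$.

(b) Take the disjoint union of the examples with $K=D=8,16,32,\dots$, and extend each function by zero. Part (a) gives $R(l)\ge1/2$ for every $l$.

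Fix a power of two $K_0\ge8$. On each component with $K\ge K_0$, keep only the graphs $\mathcal E_{jK/K_0}$ for $0\le j\le K_0$. Make the points of the other components isolated. This gives a chain on the whole union, and its class $S'$ is contained in $S$.

All but finitely many $f\in S$ are bounded above by $f'+1/K_0$ for some $f'\in S'$. Apply Lemma 4 to $S'$, and Hoeffding's bound to the exceptions. We obtain $\limsup_l\omega(l)\le4/K_0$, and $K_0$ is arbitrary. ∎

For large $C$, the best exponent of $\ln N$ at accuracy $C\varepsilon$ thus lies between $2^{-O(C)}$ and $O(\ln\ln C/\ln C)$. Its exact order remains open. We also do not know whether the power of $m$ in Theorem 2 must grow with $k$.
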